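# THE NUMBER OF DESIGN POINTS NEEDED FOR ASYMPTOTIC EFFICIENCY IN $L_2$

Claude

*Autonomous unpublished manuscript*

A function from a Sobolev class of integer order $m>d/2$ on a bounded Lipschitz domain in $\mathbb R^d$ is observed $n$ times, with normal errors, at no more than $N$ distinct sites. We find how large $N$ must be for the minimax $L_2$ risk to attain Pinsker's bound. Let $k$ be the number of coefficients retained by the optimal filter. When randomized and sequential designs are allowed, the condition is $\liminf N/k\ge\rho_d$, where $\rho_d$ depends on the dimension only. For $d=1,2,8,24$ it is the reciprocal of the sphere packing density, and just below the threshold the limiting relative excess risk has exact order $(\rho_d-N/k)^{(d+7)/2}$. Fixed designs attain the bound only if $N/k\to\infty$, and the leading term of their excess risk for large $N/k$ is found in every dimension. The explicit results for $d=2$ use two recent preprints.

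*Key words and phrases.* Nonparametric regression, asymptotic minimax risk, experimental design, randomization, aliasing, sphere packing.

## 1. Introduction and main results

In a regular parametric regression model, the theory of efficiency answers two questions. Fisher's bound gives the best possible accuracy, and design theory tells where, and at how many points, one must observe to reach it.

For smooth nonparametric regression the first question has a classical answer. Pinsker (1980) found the exact asymptotic minimax risk over an ellipsoid in white noise. Nussbaum (1985) proved that a spline estimator attains the same constant from $n$ equidistant observations, without boundary conditions; see Speckman (1985) for the minimax linear spline. Later work covers nonnormal errors (Golubev and Nussbaum, 1990), sequential designs (Efromovich, 2007) and white noise on multivariate domains (Allard, 2025).

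These results put no limit on the number of distinct sites. Yet the efficient estimator has only about $n^{d/(2m+d)}$ degrees of freedom, and a new site often costs much more than a repeated measurement. Any fixed multiple of $n^{d/(2m+d)}$ sites preserves the rate of convergence, so the second question can be settled only at the level of constants. At that level it involves aliasing, which is negligible in Nussbaum's eigenvalue estimates but here has the same order as the risk. We answer the question for arbitrary designs.

Let $\Omega\subset\mathbb R^d$ be a bounded connected Lipschitz domain of volume one, and let $m>d/2$ be an integer. Consider observations
$$y_j=f(x_j)+\varepsilon_j,\qquad x_j\in\bar\Omega,\quad j=1,\dots,n,$$
with independent $N(0,1)$ errors. For given $P>0$, the function $f$ belongs to
$$\Theta=\{f\in W_2^m(\Omega);\ |f|_m^2\le P\},\qquad |f|_m^2=\int_\Omega\sum_{i_1,\dots,i_m}(\partial_{i_1}\cdots\partial_{i_m}f)^2 .$$
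A *design* chooses each $x_j$ as a measurable function of the earlier observations and of an auxiliary random variable. It is *fixed* if the $x_j$ are constants. Put
$$R(n,N)=\inf\ \sup_{f\in\Theta}E_f\|\hat f-f\|^2_{L_2(\Omega)},$$
where the infimum is over all estimators and all designs having at most $N$ distinct points. Let $R^0(n,N)$ be the same infimum for fixed designs.

Let $B$ be the open unit ball and $\omega$ its volume. Pinsker's filter is $g(\xi)=(1-|\xi|^m)_+$. Define
$$q=\int g=\frac{\omega m}{m+d},\qquad p=\int g(1-g)=\frac{\omega dm}{(m+d)(2m+d)},$$
$$L=\Big(\frac{nP}{(2\pi)^{2m}p}\Big)^{1/(2m+d)},\qquad k=\omega L^d,\qquad r_n=\frac{qL^d}{n}.$$
Thus $k$ is the asymptotic number of Fourier coefficients with nonzero weight, and $r_n$ is Pinsker's bound. For $d=1$ it equals $\gamma(m,P)n^{-2m/(2m+1)}$ in the notation of Nussbaum (1985).

Write $\hat u(\xi)=\int u(x)e^{-2\pi ix\cdot\xi}dx$. Let $\mathscr P$ be the set of Schwartz functions whose Fourier transforms have compact support in $2B$. Call a positive measure $\mu$ on $\mathbb R^d$ a *cubature measure* if
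$$\int\psi\,d\mu=\int\psi\,dx\qquad\text{for all }\psi\in\mathscr P .$$
Let $\#_\mu(O)$ be the number of support points of $\mu$ in a set $O$, and put
$$\operatorname{dens}(\mu)=\liminf_{t\to\infty}\frac{\#_\mu(tB)}{|tB|},\qquad \rho_d=\omega^{-1}\inf\{\operatorname{dens}(\mu);\ \mu\text{ a cubature measure}\}.$$

**THEOREM 1.** *For every sequence $N_n$ we have $\liminf_n R(n,N_n)/r_n\ge1$. Moreover*
$$\lim_n R(n,N_n)/r_n=1\quad\text{if and only if}\quad\liminf_n N_n/k\ge\rho_d .$$
*In that case the bound is attained by a nonsequential randomized design and a linear estimator.*

The threshold does not depend on $m$, $P$ or $\Omega$. To evaluate it, let $\Delta_d$ be the largest density of a lattice packing of equal balls. Let $\Delta_d^*$ be the bound of Cohn and Elkies (2003), that is, the infimum of $\omega\Psi(0)/\hat\Psi(0)$ over even, integrable Lipschitz functions $\Psi$ such that
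$$\Psi(\lambda)\le0\ \text{ for }|\lambda|\ge2,\qquad\hat\Psi\ge0,\qquad\hat\Psi(0)>0.\tag{1.1}$$

**THEOREM 2.** (i) *We have $1/\Delta_d^*\le\rho_d\le1/\Delta_d$. In particular, by fact* (A) *below,*
$$\rho_1=1,\qquad\rho_2=2\sqrt3/\pi,\qquad\rho_8=384/\pi^4,\qquad\rho_{24}=12!/\pi^{12}.$$

(ii) *Let $d\in\{1,2,8,24\}$. There are $c,C>0$ such that, for all $\rho<\rho_d$ sufficiently close to $\rho_d$, the lower and upper limits of $R(n,[\rho k])/r_n-1$ lie between*
$$c(\rho_d-\rho)^{(d+7)/2}\quad\text{and}\quad C(\rho_d-\rho)^{(d+7)/2}.$$

In these four dimensions let $\Lambda_d$ denote the integer, hexagonal, $E_8$ and Leech lattice respectively, with covolume one. Each is isometric to its dual. Apart from a vanishing fraction of its points, the optimal design is a scaled and randomly shifted copy of $\Lambda_d$.

The random shift is essential. For a probability measure $\nu$ on the torus $\mathbb R^d/\mathbb Z^d$ with finitely many support points, $\#\nu$ in number, put
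$$e(\nu)=\sum_{\lambda\in\mathbb Z^d\setminus0}|\hat\nu(\lambda)|^2|\lambda|^{-2m},\qquad Z=\inf_\nu\,(\#\nu)^{2m/d}e(\nu).$$
This is the best constant for positive cubature formulas on the periodic Sobolev class.

**THEOREM 3.** *In every dimension $0<Z<\infty$. As $\rho\to\infty$, the lower and upper limits in $n$ of $R^0(n,[\rho k])/r_n$ are both equal to*
$$1+\frac{6dm^2\,(Z+o(1))}{(2m+d)(3m+d)(4m+d)}\,(\omega\rho)^{-2m/d}.$$
*Consequently $R^0(n,N_n)/r_n\to1$ if and only if $N_n/k\to\infty$. For $d\in\{1,2,8,24\}$, fact* (B) *below gives $Z=\sum_{\lambda\in\Lambda_d\setminus0}|\lambda|^{-2m}$.*

Thus on an interval $k(1+o(1))$ randomly placed sites suffice for efficiency, while no fixed design with $O(k)$ sites does. The reason is that, against a fixed design, a small rapid oscillation added to $f$ can weaken the signal at the sites.

The statements about $d\in\{1,2,8,24\}$ use two known facts.

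**(A)** *Some $\Psi$ satisfying (1.1) has $\omega\Psi(0)/\hat\Psi(0)$ equal to the packing density of $\Lambda_d$.* For $d=1$ take $(1-|\lambda|/2)_+$. For $d=8,24,2$ see Viazovska (2017), Cohn et al. (2017) and the preprint OpenAI (2026a).

**(B)** *For each $\Phi(x)=e^{-t|x|^2}$, $t>0$, there is a continuous $\Phi_0\le\Phi$, to which Poisson summation applies, with $\hat\Phi_0\ge0$ and $\hat\Phi_0(0)-\Phi_0(0)=\sum_{x\in\Lambda_d\setminus0}\Phi(x)$.* See Cohn and Kumar (2007, Proposition 9.6) for $d=1$, Cohn et al. (2022) for $d=8,24$, and the preprint OpenAI (2026b) for $d=2$.

Several ideas used here have earlier sources. The link between lattice sampling and packing of the dual lattice is due to Petersen and Middleton (1962). Künsch, Agrell and Hamprecht (2005) compare lattices for interpolation of stationary fields. Kipnis, Eldar and Goldsmith (2018) find an analogous critical sampling rate in lossy compression. Random shifts of lattice rules go back to Cranley and Patterson (1976), and Wu (1981) gives a minimax argument for randomized designs. For lattice sums in cubature see Sobolev and Vaskevich (1997).

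Linear programming bounds for configurations with a spectral gap and for isometric sampling were obtained by Cohen, Cohn and Viazovska (2026) and Huang (2026); see also arXiv:2612.22017. Theorem 2(i) is a version of these bounds, and the evaluation of $Z$ is a direct use of the method of Cohn and Kumar. We claim neither as new. The contribution of this paper is the statistical part: Theorem 1, Theorem 2(ii) and the risk expansion in Theorem 3.

Section 2 contains the main lower bound, which shows that the excess risk of any design dominates a pair energy of its sites. Section 3 treats aliasing, and Section 4 the boundary. Theorems 1 and 2 are proved in Section 5, and Theorem 3 in Section 6. Some remarks follow.

The letters $c,C$ denote positive constants, independent of $n$ and of the design, which may change at each occurrence. The symbol $\|\cdot\|$ denotes the $L_2$ norm.

## 2. Minimax filtering on an arbitrary design

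We first change scale. Put $V=L^d$, $\Omega_L=L\Omega$ and $F(x)=(n/V)^{1/2}f(x/L)$. Each observation becomes a value of $F$ with an error of variance $n/V$. The design is described by its precision measure
$$\mu=\frac Vn\sum_{j=1}^n\delta_{Lx_j},$$
whose mass is $V=|\Omega_L|$.

Let $A(u)=(2\pi)^{-2m}|u|_m^2$, the integral being over the domain of $u$. On $\mathbb R^d$ we have $A(u)=\int a|\hat u|^2$, where $a(\xi)=|\xi|^{2m}$. The class $\Theta$ becomes $\{A(F)\le pV\}$, the loss is multiplied by $n$, and Pinsker's bound becomes $qV$.

Define $G$ by $\hat G=g$, and put $G_x=G(\cdot-x)$. Note that
$$a=(1-g)^2\ \text{ on }B,\qquad G(0)=q=p+\|G\|^2 .$$

**LEMMA 2.1.** *For each $n$ let $F$ be a centered Gaussian element of $W_2^m(\Omega_L)$, with Cameron–Martin space $\mathscr H$. Suppose that, for a fixed $\kappa<1$,*
$$EA(F)\le\kappa pV,\qquad E\|F\|^2\le CV,\qquad A(u)\le C\|u\|_{\mathscr H}^2\quad(u\in\mathscr H).$$
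*Then, uniformly over designs and estimators, the maximal risk in the rescaled model is at least $E\int_{\Omega_L}v_\mu(x)\,dx-o(1)$, where*
$$v_\mu(x)=\sup_{u\in\mathscr H}\Big\{2u(x)-\|u\|_{\mathscr H}^2-\int u^2d\mu\Big\}.$$

PROOF. Given the auxiliary variable, the likelihood is the same as if the realized design had been fixed. The posterior is therefore Gaussian, with precision form $\|u\|_{\mathscr H}^2+\int u^2d\mu$. Its variance at $x$ is $v_\mu(x)$, so $E\int v_\mu$ is the Bayes risk.

Project a given estimator onto the $L_2$ ball of radius $n$. On the event $\{A(F)\le pV,\ \|F\|\le n\}$ the parameter is in the class and the loss does not increase. Elsewhere the loss is at most $(n+\|F\|)^2$. Gaussian concentration for the seminorm $A^{1/2}$ gives $\Pr(A(F)>pV)\le e^{-cV}$. Also $E\|F\|^{j}\le C_jV^{j/2}$ for every $j$, and $V$ has order $n^{d/(2m+d)}$. Hence the complementary event contributes $o(1)$. □

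For $\kappa\in[1/2,1)$ let $\eta$ be the stationary Gaussian field with spectral density $\kappa g/(1-\kappa g)$. Since $\int a\kappa g/(1-\kappa g)\le\kappa p$, its restriction to $\Omega_L$ satisfies the conditions of the lemma. A real function $u$ on $\mathbb R^d$ with spectrum in $\bar B$ has
$$\|u\|_{\mathscr H}^2\le\int_B\frac{|\hat u|^2}{\kappa g}-\|u\|^2 .$$
Writing $u=\kappa G_x+w$ and expanding the square, we obtain for this prior
$$v_\mu(x)\ge\kappa q-\int_B\frac{|\hat w|^2}{\kappa g}+\|u\|^2-\int u^2d\mu.\tag{2.1}$$

A design may concentrate some of its precision in very small regions, and these must be treated separately. Choose $s_0>0$ such that $G(x)\ge q/2$ for $|x|\le2\sqrt d\,s_0$. Partition $\mathbb R^d$ into cubes of side $s_0$, and call a cube *heavy* if its $\mu$-mass exceeds $24/q$. Write $\mu=\mu'+\mu''$, where $\mu''$ is the restriction to the heavy cubes. Put
$$\theta=\frac{\mu''(\mathbb R^d)}V,\qquad\sigma=\mu'-1_{\Omega_L}dx,\qquad Q=\frac1V\int(g*g^2)\,|\hat\sigma|^2 .$$

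The measure $|\sigma|$ gives bounded mass to unit cubes. Hence, for $u$ with spectrum in $2\bar B$ and for $\phi\in L_2(|\sigma|)$,
$$\int|u|^2d|\sigma|\le C\|u\|^2,\qquad\int_{2B}|\widehat{\phi\sigma}|^2\le C\int|\phi|^2d|\sigma|.\tag{2.2}$$
For the first inequality write $u=u*\psi$ with a fixed Schwartz function $\psi$ and use Cauchy–Schwarz. The second is its dual.

**THEOREM 2.1.** *For the prior $\eta$, uniformly over $\kappa\in[1/2,1)$ and all precision measures,*
$$\frac1V\int_{\Omega_L}v_\mu(x)\,dx\ge\kappa q+c(\theta+Q)-o(1).$$

PROOF. Put $Y(x)=\int G_x^2\,d\mu$. Relation (2.1) with $w=0$, together with $v_\mu\ge0$ and $\|G\|^2\le q$, gives
$$v_\mu(x)\ge\kappa q+\kappa^2(\|G\|^2-Y(x))+\tfrac14(Y(x)-3q)_+ .$$
The middle term has a nonnegative integral over $\Omega_L$.

Let $I$ be a heavy cube and $y$ a design point in it. For $|x-y|\le s_0$ we have $Y(x)\ge q^2\mu(I)/4\ge6q$, and so $Y(x)-3q\ge q^2\mu(I)/8$. Since $\Omega$ is Lipschitz, this ball meets $\Omega_L$ in volume at least $c$. The balls belonging to different cubes have bounded overlap. Therefore
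$$V^{-1}\int_{\Omega_L}v_\mu\ge\kappa q+c\theta.\tag{2.3}$$

Next define
$$T_x(y)=\int G(x-z)G(z-y)\,\sigma(dz),\qquad Q(x)=\int g\,|\widehat{G_x\sigma}|^2 .$$
Then $T_x(y)=T_y(x)$, and by (2.2)
$$\|T_x\|^2\le\int_B\frac{|\hat T_x|^2}g=Q(x)=\int G_xT_x\,d\sigma\le C\int G_x^2\,d|\sigma|\le C.\tag{2.4}$$
Take $w=-tT_x$ in (2.1), with $0<t\le1$. We have
$$\|u\|^2-\int u^2d\mu\ge-\int u^2d(\sigma+\mu'').$$
Expanding and using (2.2) and (2.4), we find
$$v_\mu(x)\ge\kappa q-\kappa^2\int G_x^2\,d(\sigma+\mu'')+(t-Ct^2)Q(x)-\int(G_x^2+2T_x^2)\,d\mu''.$$

Fix $t$ with $t-Ct^2>0$ and integrate over $x\in\Omega_L$. For the second term,
$$\int_{\Omega_L}\int G_x^2\,d(\sigma+\mu'')\,dx\le V\|G\|^2-\int_{\Omega_L}\int_{\Omega_L}G^2(x-y)\,dx\,dy=o(V).$$
By symmetry of $T$ and (2.4), the last term contributes at least $-C\theta V$. Plancherel's theorem in $x$ gives $\int_{\mathbb R^d}Q(x)dx=VQ$. Finally, by (2.4),
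$$\int_{\Omega_L^c}Q(x)\,dx\le C\int|\sigma|(dz)\int_{\Omega_L^c}G^2(z-x)\,dx=o(V),$$
because $G\in L_2$ and a boundary layer of fixed width has $|\sigma|$-mass $o(V)$. Thus
$$V^{-1}\int_{\Omega_L}v_\mu\ge\kappa q+cQ-C\theta-o(1).$$
A convex combination of this inequality, with small weight, and (2.3) proves the theorem. □

The theorem holds for every realized design, and $\kappa$ may be arbitrarily close to one. Lemma 2.1 therefore gives
$$R(n,N)/r_n\ge1+c\inf_\mu(\theta+Q)-o(1),\tag{2.5}$$
where the infimum is over precision measures with at most $N$ atoms.

Henceforth put $\alpha=(d+7)/2$.

**LEMMA 2.2.** *We have $(g*g^2)(\lambda)\ge c(2-|\lambda|)_+^\alpha$.*

PROOF. Let $t=2-|\lambda|>0$. The lens $B\cap(\lambda+B)$ has volume of order $t^{(d+1)/2}$. Contract it by the factor $1/2$ about its center $\lambda/2$. On the resulting set both $g(\xi)$ and $g(\lambda-\xi)$ are at least $t/4$. □

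## 3. Cubature measures and aliasing

We use the familiar device of viewing a large configuration from a random point.

**LEMMA 3.1.** *Let $O_j$ be dilates of a bounded Lipschitz domain by factors tending to infinity, and let $X_j$ be uniform on $O_j$. Let $\mu_j$ be positive measures with uniformly bounded mass on unit cubes and at most $(D+o(1))|O_j|$ support points. Suppose that*
$$\int\psi(y-X_j)\,\mu_j(dy)\to\int\psi\,dx\quad\text{in probability, for each }\psi\in\mathscr P.$$
*Then there is a stationary random cubature measure $\mu$ with $E\#_\mu(O)\le D|O|$ for bounded open $O$. In particular $D\ge\omega\rho_d$.*

PROOF. The measures $\mu_j(\cdot+X_j)$ lie in a vaguely compact set. Let $\mu$ be a limit in law along a subsequence. A fixed translation changes the law of $X_j$ by $o(1)$ in total variation, so $\mu$ is stationary.

Integration of a Schwartz function is continuous on this compact set. Since $\mathscr P$ is separable, $\mu$ is almost surely a cubature measure.

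The expected number of support points of $\mu_j$ in $O+X_j$ is at most $(D+o(1))|O|$. The map $\mu\mapsto\#_\mu(O)$ is lower semicontinuous, which gives the stated bound. By Fatou's lemma, $\omega\rho_d\le E\operatorname{dens}(\mu)\le D$. □

Let $\Gamma$ be a lattice with minimal distance 2 and packing density $\Delta_d$. By Poisson summation, equal weights on its dual lattice form a cubature measure of density $\omega/\Delta_d$. Hence
$$\rho_d\le1/\Delta_d.\tag{3.1}$$

**LEMMA 3.2.** *There is a stationary random cubature measure $\mu$ such that $\mu(\Omega_L)/V\to1$ and $\#_\mu(\Omega_L)/V\to\omega\rho_d$ in probability.*

PROOF. Some nonnegative $\psi\in\mathscr P$ exceeds one on the unit cube. Cubature measures therefore have uniformly bounded mass on unit cubes. Take cubature measures with densities tending to $\omega\rho_d$, and restrict them to large balls $O_j$ on which these densities are nearly attained. Lemma 3.1 applies with $D=\omega\rho_d$.

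By the mean ergodic theorem, $\#_\mu(\Omega_L)/V$ and $\#_\mu(tB)/|tB|$ converge in $L_1$ to the same limit. It is at least $\operatorname{dens}(\mu)\ge\omega\rho_d$ and has mean at most $\omega\rho_d$, so it is constant.

For $\psi\in\mathscr P$ with integral one, $\int(1_{\Omega_L}*\psi)\,d\mu=V$. The left side differs from $\mu(\Omega_L)$ by $o(V)$. □

By a *filter* we mean a bounded, real, even function $h$ with compact support. Its kernel $H$ is given by $\hat H=h$. We say that $h$ is *adapted* to a random or fixed measure $\mu$ if
$$E\|u-H*(u\mu)\|^2\le A(u)\tag{3.2}$$
for all compactly supported $u\in W_2^m(\mathbb R^d)$. The measures below have bounded mass on unit cubes, and $m>d/2$, so it suffices to check (3.2) for smooth $u$.

Suppose that $\mu$ is stationary and its mean is Lebesgue measure. By the Bochner–Schwartz theorem there is a symmetric positive tempered measure $S$ with $E|\int\psi\,d\mu|^2=\int|\hat\psi|^2dS$ for Schwartz $\psi$. Applying this to $u(x)e^{-2\pi ix\cdot\xi}$ and using Plancherel's theorem, we see that the left side of (3.2) equals $\int e_h|\hat u|^2$, where
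$$e_h(\xi)=1-2h(\xi)+\int h^2(\xi+\lambda)\,S(d\lambda).$$
Thus $h$ is adapted if $e_h\le a$ almost everywhere.

Functions in $\Theta$ are not band-limited, so even a cubature measure produces aliasing. The next lemma shows that, after randomization, this does not increase the maximal risk.

**LEMMA 3.3.** *The filter $g$ is adapted to every stationary random cubature measure.*

PROOF. The cubature property shows that the mean of $\mu$ is Lebesgue measure and that $S=\delta_0$ on $2B$. Hence $e_g=(1-g)^2=a$ on $B$.

If $\hat w\in C_c^\infty(B)$, then $|w|^2\in\mathscr P$ and $\int|w|^2d\mu=\|w\|^2$. By duality, $\int_B|\widehat{u\mu}|^2\le\int|u|^2d\mu$ for every complex Schwartz $u$. Taking expectations,
$$\int|\hat u(\xi)|^2S(B-\xi)\,d\xi\le\int|\hat u|^2 .$$
So $S(B-\xi)\le1$ almost everywhere.

Let $t=|\xi|>1$. The point $\lambda=0$ contributes nothing to $e_g(\xi)$. For $|\lambda|\ge2$ we have
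$$g^2(\xi+\lambda)\le m(1-|\xi+\lambda|)_+\le m(t-1).$$
Therefore $e_g(\xi)\le1+m(t-1)\le t^{2m}$ for almost all such $\xi$. □

**LEMMA 3.4.** *Let $\Gamma$ be a lattice with minimal distance $2-\delta$, where $\delta>0$ is small. Let $\mu$ be the uniformly shifted dual lattice, with equal weights and mean mass one per unit volume. Some filter $h$ adapted to $\mu$ has $\int h^2\le\int g^2+C\delta^\alpha$.*

PROOF. Here $S=\sum_{\lambda\in\Gamma}\delta_\lambda$, so that
$$e_h(\xi)=(1-h(\xi))^2+\Sigma(\xi),\qquad\Sigma(\xi)=\sum_{\lambda\in\Gamma\setminus0}h^2(\xi+\lambda).$$
Put $B'=(1+\delta)B$. Each coset of $\Gamma$ meets $B'$ in at most $C_0=C_0(d)$ points. Let $J$ consist of the points of $B'$ whose coset meets $B'$ more than once. It is a union of boundedly many lenses of thickness at most $3\delta$. Thus $|J|\le C\delta^{(d+1)/2}$, and $g\le2m\delta$ on $J$.

Set $K=9C_0m^2$ and $h=g+K\delta^21_J$. For small $\delta$ we have $h\le3m\delta$ on $J$, and $\int h^2-\int g^2\le C\delta^3|J|\le C\delta^\alpha$. If the coset of $\xi$ meets $J$, then $\Sigma(\xi)\le K\delta^2$.

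For $\xi\in J$ we have $(1-h)^2\le(1-g)^2-K\delta^2$, so $e_h\le a$. For $\xi\in B'\setminus J$ we have $e_h=(1-g)^2\le a$.

Finally let $t=|\xi|\ge1+\delta$. Either $\Sigma(\xi)\le K\delta^2$, or $\Sigma(\xi)$ consists of a single term $g^2(\xi+\lambda)\le m(t-1+\delta)$. In both cases $e_h(\xi)\le1+2m(t-1)\le t^{2m}$. □

## 4. Splines and the boundary

We now carry these bounds over to $\Omega$. A natural spline on a fixed finite set removes the smooth part of $f$, after which a cutoff hardly increases the seminorm. A thin layer along the boundary is sampled more finely.

**THEOREM 4.1.** *Let $\mu$ be a random or fixed atomic measure on $\mathbb R^d$, not depending on $n$, such that $\mu(\Omega_L)/V\to1$ and $\#_\mu(\Omega_L)/V\to D>0$ in probability. Let $h$ be adapted to $\mu$. If $\liminf N_n/V\ge D$, then*
$$\limsup_nR(n,N_n)/r_n\le q^{-1}\Big(p+\int h^2\Big).$$
*A nonsequential design and a linear estimator suffice. If $\mu$ is fixed, the bound holds for $R^0$.*

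PROOF. For each small $\varepsilon>0$ and large $n$ we construct a procedure with at most $(1+C\varepsilon)n$ observations, at most $(D+C\varepsilon)V$ sites, and rescaled risk at most $(p+\int h^2+C\varepsilon)V$.

This is enough. Given $t<1$, apply the procedure with $[tn]$ in place of $n$. For small $\varepsilon$ it meets both constraints, and surplus observations can be made at a site already used. Since $r_{[tn]}/r_n\to t^{-2m/(2m+d)}$, it remains to let $\varepsilon\to0$ and $t\to1$.

The procedure uses three separate groups of observations.

*The boundary layer.* Cover the points of $\Omega_L$ within distance $\tau L$ of its boundary by $M\le C\tau Vs^{-d}$ grid cubes of side $s$. By the cone condition, for large $L$ each cube is within distance $Cs$ of a ball of radius $s$ contained in $\Omega_L$. In this ball place a scaled copy of a fixed set of $\ell$ points on which interpolation by polynomials of degree less than $m$ is uniquely solvable. Observe $\lceil\varepsilon n/(\ell M)\rceil$ times at each point. On the cube let $F_1$ be the polynomial interpolating the averages.

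After subtraction of a polynomial of degree less than $m$, the function $f$ extends to $\mathbb R^d$ with seminorm at most $C|f|_m$. The Bramble–Hilbert lemma and bounded overlap then bound the integrated squared bias of $F_1$ by $Cs^{2m}V$.

Each average has variance at most $\ell M/(\varepsilon V)$. The integrated variance is therefore at most $C\tau^2s^{-d}V/\varepsilon$. Choose first $s$ and then $\tau$ so small that the risk of $F_1$ on the layer is at most $\varepsilon^2V$, and $\ell M\le\varepsilon V$.

*The pilot spline.* Take $\varphi\in C_c^\infty(\Omega)$ with $0\le\varphi\le1$, equal to one at distance at least $\tau$ from the boundary.

For every $\beta>0$, all $w\in W_2^m(\Omega)$ vanishing on a sufficiently dense finite set $X\subset\Omega$ satisfy $\|w\|_{W_2^{m-1}}\le\beta|w|_m$. Otherwise there would be functions of unit $W_2^{m-1}$ norm, bounded in $W_2^m$, that vanish on increasingly dense sets. By compact embedding a subsequence would converge both in $W_2^{m-1}$ and uniformly. The limit would be zero, a contradiction.

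By Leibniz' rule we can thus fix $X$ so that $|\varphi w|_m\le(1+\varepsilon)|w|_m$ whenever $w$ vanishes on $X$. Observe $\lceil\sqrt n\rceil$ times at each point of $X$. Let $f_0$ be the natural spline through the averages, that is, the interpolant of least seminorm.

The natural spline $f_*$ through the exact values satisfies $|f-f_*|_m\le|f|_m$, by orthogonality. Also $E\|f_0-f_*\|^2_{W_2^m}=O(n^{-1/2})$, independently of $f$. Rescale $f_0$ to $F_0$, and write $\varphi$ also for $\varphi(\cdot/L)$. Then $u=\varphi(F-F_0)$ has compact support, and uniformly over $\Theta$
$$EA(u)\le(1+C\varepsilon)pV.$$

*The main design.* Draw $\mu$ independently of all errors, conditionally on the event
$$\mu(\Omega_L)\le(1+\varepsilon)V,\qquad\#_\mu(\Omega_L)\le(D+\varepsilon)V,$$
whose probability tends to one. At each atom $x\in\Omega_L$, of weight $w_x$, make $\lceil w_xn/V\rceil$ observations. Their rescaled average $\bar y_x$ has variance at most $1/w_x$. Put
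$$\tilde u=\sum_xw_x\varphi(x)(\bar y_x-F_0(x))H(\cdot-x).$$

This is $H*(u\mu)$ plus a conditionally centered error of mean squared norm at most $\mu(\Omega_L)\int h^2$. The conditioning multiplies the expectation of a nonnegative quantity by at most $1+o(1)$. Hence (3.2) gives
$$E\|\tilde u-u\|^2\le\Big(p+\int h^2+C\varepsilon\Big)V.$$

The estimator $\varphi F_0+\tilde u+(1-\varphi)F_1$ has error $(\tilde u-u)+(1-\varphi)(F_1-F)$, so its risk is as required. The counts of sites and observations are also as required, because $V=o(n)$. □

## 5. Efficient designs

PROOF OF THEOREM 1. The first assertion follows from (2.5). If $\liminf N_n/k\ge\rho_d$, apply Theorem 4.1 to the measure of Lemma 3.2 and the filter $g$. The filter is adapted by Lemma 3.3, and $p+\int g^2=q$.

Conversely, suppose that $R(n,N_n)/r_n\to1$ and that $N_n\le\rho k$ along a subsequence. By (2.5) there are precision measures along it with at most $\rho\omega V$ atoms and $Q\to0$.

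For $\psi\in\mathscr P$, Lemma 2.2 gives $|\hat\psi|^2\le C\,g*g^2$. Therefore
$$\frac1V\int\Big|\int\psi(y-x)\,\sigma(dy)\Big|^2dx\le CQ\to0.$$
If $X$ is uniform on $\Omega_L$, then $\int_{\Omega_L}\psi(y-X)\,dy\to\int\psi$ in probability. The measures $\mu'$ thus satisfy the conditions of Lemma 3.1 with $D=\rho\omega$. It follows that $\rho\ge\rho_d$. □

PROOF OF THEOREM 2. Let $\Psi$ satisfy (1.1), put $\rho_\Psi=\hat\Psi(0)/(\omega\Psi(0))$, and let $0<\rho<\rho_\Psi$. Consider a precision measure with at most $\rho k$ atoms, and let $w_x$ be the weights of $\mu'$. By Cauchy–Schwarz,
$$\frac1V\int\Psi|\widehat{\mu'}|^2=\frac1V\sum_{x,y}w_xw_y\hat\Psi(x-y)\ge\frac{\hat\Psi(0)}V\sum_xw_x^2\ge\frac{\hat\Psi(0)(1-\theta)^2}{\rho\omega}.\tag{5.1}$$

To bound the left side, replace $\Psi$ by its positive part $\Psi_+\le C(2-|\lambda|)_+$. Write $\widehat{\mu'}=\hat\sigma+\hat\chi$ with $\chi=1_{\Omega_L}$, and expand the square. We use two facts: the probability densities $|\hat\chi|^2/V$ converge weakly to $\delta_0$, and $\int_{2B}|\hat\sigma|^2\le CV$ by (2.2).

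The term with $|\hat\chi|^2$ tends to $\Psi(0)$. The mixed term is at most $CQ^{1/2}$ on $B$ and is $o(1)$ outside $B$. By Hölder's inequality and Lemma 2.2, the term with $|\hat\sigma|^2$ is at most $CQ^{1/\alpha}$. Since $Q$ is bounded and $\alpha>2$, relation (5.1) gives
$$\rho_\Psi-\rho\le C(\theta+Q)^{1/\alpha}+o(1).$$
Hence, by (2.5),
$$\liminf_nR(n,[\rho k])/r_n\ge1+c(\rho_\Psi-\rho)^\alpha,\tag{5.2}$$
where $c$ does not depend on $\rho$.

Theorem 1 now implies $\rho_d\ge\rho_\Psi$. With (3.1) and (A) this proves (i). Relation (5.2), for the function in (A), is the lower bound in (ii).

For the upper bound, scale $\Lambda_d$ to have minimal distance $2-\delta$, where $\rho=(1-\delta/2)^d\rho_d$. Its dual has $\rho\omega$ points per unit volume, and $\delta\le C(\rho_d-\rho)$. Apply Lemma 3.4 and Theorem 4.1. □

## 6. Fixed designs

Throughout this section put
$$b=(\omega\rho)^{1/d},\qquad c_*=\int g^3(1-g)=\frac{6dm^2q}{(2m+d)(3m+d)(4m+d)}.$$
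A design with $\rho k$ sites has $b^d$ sites per unit volume of $\Omega_L$.

The number $e(\nu)^{1/2}$ is the supremum of $|\int W\,(d\nu-dx)|$ over smooth periodic $W$ with $A(W)\le1$. Divide the torus into between $2\#\nu$ and $2^{d+1}\#\nu$ equal cubes, and let $W$ be a sum of bumps of height one in the empty cubes. This gives $e(\nu)\ge c(\#\nu)^{-2m/d}$, so $Z>0$. Also $Z<\infty$, since $2m>d$.

We need a local form of the definition of $Z$.

**LEMMA 6.1.** *For $0<Z'<Z$ there is $N_0$ with the following property. If $N\ge N_0$ and $\nu$ is a finite positive measure supported on at most $N$ points of $[0,1]^d$, then some $W\in C_c^\infty((0,1)^d)$ satisfies*
$$2\int W\,(d\nu-dx)-A(W)>Z'N^{-2m/d}.$$

PROOF. Otherwise, for a sequence $N\to\infty$, there are measures $\nu$ with
$$\Big|\int W\,(d\nu-dx)\Big|\le(Z'A(W))^{1/2}N^{-m/d}$$
for all such $W$. We turn them into periodic formulas that contradict the definition of $Z$.

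Let $\gamma_t$ be the uniform distribution on the cubic grid of $\lceil t^{1/d}\rceil^d$ points in the torus. Then $e(\gamma_t)\le Ct^{-2m/d}$. Fix $\varepsilon>0$ and choose $K$ with $e(\gamma_{KN})\le\varepsilon^2N^{-2m/d}$.

Take $\varphi\in C_c^\infty((0,1)^d)$ with $0\le\varphi\le1$, equal to one outside a boundary strip which contains at most $\varepsilon N$ points of $\gamma_{KN}$ for large $N$. Put $\nu_1=\varphi\nu+(1-\varphi)\gamma_{KN}$. For smooth periodic $W$,
$$\Big|\int W\,(d\nu_1-dx)\Big|\le N^{-m/d}\big((Z'A(\varphi W))^{1/2}+\varepsilon A((1-\varphi)W)^{1/2}\big).\tag{6.1}$$

By Leibniz' rule there is $l$ such that both $A(\varphi W)$ and $A((1-\varphi)W)$ are at most $(1+\varepsilon)^2A(W)$ whenever $W$ has no frequencies $|\lambda|\le l$.

Let $T$ be the part of the Fourier series of $\nu_1-dx$ with $|\lambda|\le l$. Its coefficients tend to zero by (6.1). Put $\beta=\|T\|_\infty$ and
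$$\nu_2=(1+\beta)^{-1}\big(\nu_1+(\beta-T)\gamma_{\varepsilon N}\big).$$
For large $N$ this is a positive measure with at most $(1+3\varepsilon)N$ atoms. Since $\gamma_{\varepsilon N}$ integrates frequencies up to $2l$ exactly, $\nu_2$ has mass one and $\hat\nu_2(\lambda)=0$ for $0<|\lambda|\le l$.

If $W$ has no frequencies $|\lambda|\le l$, then $(\beta-T)W$ has integral zero and $A((\beta-T)W)=o(A(W))$, uniformly in $W$. Its integral against $\gamma_{\varepsilon N}$ is therefore $o(N^{-m/d})A(W)^{1/2}$. With (6.1) this yields
$$e(\nu_2)^{1/2}\le N^{-m/d}\big((\sqrt{Z'}+\varepsilon)(1+\varepsilon)+o(1)\big).$$
For small $\varepsilon$ this contradicts the definition of $Z$. □

**LEMMA 6.2.** *Let $0<Z''<Z$. For each $b\ge1$, all large $n$, and every precision measure $\mu$ with at most $b^dV$ atoms, there is a smooth $U$ on $\bar\Omega_L$ such that*
$$2\int U\,d\mu-A(U)\ge Z''b^{-2m}V.$$
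*The function $U$ and all its derivatives have integral zero over $\Omega_L$. Its derivatives of order $i$, $0\le i\le m$, are bounded by $Cb^{i-2m}$, where $C$ does not depend on $b$.*

PROOF. Fix $Z'\in(Z'',Z)$, the corresponding $N_0$, and large integers $j$ and $M$. The measures on $[0,1]^d$ with at most $N$ support points and mass at most $M$ form a weakly compact set. The inequality in Lemma 6.1 is strict. Hence, for these measures and $N_0\le N\le Mj+N_0$, the function $W$ can be chosen from a finite family.

Consider the grid cubes of side $s=j^{1/d}/b$ contained in $\Omega_L$. Call such a cube $I$ *good* if it has $N_I\le Mj$ atoms and mass at most $Ms^d$. There are $tV/s^d$ good cubes, where $1-2/M-o(1)\le t\le1$. The average of $N_I$ over them is at most $j/t$.

Map a good cube $I=x_I+s[0,1]^d$ onto the unit cube, and divide its weights by $s^d$. Choose $W_I$ for this measure with $N=N_I+N_0$. Define $U_0(x)=s^{2m}W_I((x-x_I)/s)$ on the good cubes, and $U_0=0$ elsewhere. By scaling and Jensen's inequality,
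$$\begin{aligned}2\int U_0\,(d\mu-dx)-A(U_0)&\ge Z's^{2m+d}\sum_I(N_I+N_0)^{-2m/d}\\&\ge Z'b^{-2m}V\,t\,(1/t+N_0/j)^{-2m/d}.\end{aligned}$$
For large $M$ and $j$ this is at least $Z''b^{-2m}V$. Let $U$ be $U_0$ minus its mean over $\Omega_L$. The assertions follow, since $\mu$ has mass $V$ and $U_0$ has compact support in $\Omega_L$. □

PROOF OF THEOREM 3. *Lower bound.* Given a fixed design, take $U$ from Lemma 6.2. Let $\eta$ be the field of Section 2. Let $\eta'$ and $G'$ be obtained from $\eta$ and $G$ by the Fourier multiplier $g(1-g)$. Then
$$E\eta'(x)^2\le c_*,\qquad\int GG'=c_*.$$

We use a multiple of $\eta-U\eta'$ as prior. By stationarity, the mixed term in $EA(\eta-U\eta')$ is a linear combination of integrals of $U$ and its derivatives, so it vanishes. In $EA(U\eta')$, the terms with all derivatives on $U$ contribute at most $c_*A(U)$. The others contribute at most $Cb^{-2m-1}V$. Thus
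$$V^{-1}EA(\eta-U\eta')\le p^*:=p+c_*A(U)/V+Cb^{-2m-1},$$
with $C$ independent of $\kappa$ and $b$. The prior $F=(\kappa p/p^*)^{1/2}(\eta-U\eta')$ satisfies the conditions of Lemma 2.1, because the derivatives of $U$ are bounded.

Its Cameron–Martin space contains $u_x=\kappa(G_x-UG'_x)$, and
$$\|u_x\|_{\mathscr H}^2\le\frac{p^*}p\int g(1-\kappa g).$$
Since $\int_{\Omega_L}U=0$, we have $\int_{\Omega_L}u_x(x)\,dx=\kappa qV$. Extending the integration in $x$ to $\mathbb R^d$, we also have
$$\int_{\Omega_L}\int u_x^2\,d\mu\,dx\le\kappa^2\Big(V\|G\|^2-2c_*\int U\,d\mu+Cb^{-4m}V\Big).$$

Insert $u_x$ in the definition of $v_\mu$, and recall that $2q-p-\|G\|^2=q$. We obtain
$$\frac1V\int_{\Omega_L}v_\mu\ge q+\frac{c_*}V\Big(2\int U\,d\mu-A(U)\Big)-Cb^{-2m-1}-C(1-\kappa).$$
Letting $n\to\infty$ and then $\kappa\to1$ gives
$$\liminf_nR^0(n,[\rho k])/r_n\ge1+(c_*/q)Z''b^{-2m}-Cb^{-2m-1}.$$
Since $Z''<Z$ is arbitrary, this is the required lower bound.

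*Upper bound.* Fix $\nu$ as in the definition of $Z$, and put $s=(\#\nu)^{1/d}/b$. Extend $\nu$ periodically, dilate by $s$, and multiply the weights by $s^d$. The resulting measure $\mu$ has mass one and $b^d$ sites per unit volume. With $\xi_\lambda=\xi-\lambda/s$,
$$\widehat{u\mu}(\xi)=\sum_{\lambda\in\mathbb Z^d}\hat\nu(\lambda)\hat u(\xi_\lambda).$$
For large $b$ the balls $B-\lambda/s$ are disjoint, and as $b\to\infty$
$$z:=\sup_{\xi\in B}\sum_{\lambda\ne0}\frac{|\hat\nu(\lambda)|^2}{a(\xi_\lambda)-1}=(1+o(1))\,b^{-2m}(\#\nu)^{2m/d}e(\nu).$$

Put $z'=z+3z^2$ and $h=g+z'g^2(1-g)/2$. For small $z$ we have on $B\setminus\{0\}$
$$\frac{(1-h)^2}a+zh^2\le1-g^2\big(z'-z'^2/4-z(1+z')^2\big)\le1.$$
By Cauchy–Schwarz, therefore,
$$|\hat u(\xi)-h(\xi)\widehat{u\mu}(\xi)|^2\le a(\xi)|\hat u(\xi)|^2+\sum_{\lambda\ne0}(a(\xi_\lambda)-1)|\hat u(\xi_\lambda)|^2 .$$
Integrate over $B$ and add $\int_{B^c}|\hat u|^2$. Since $a\ge1$ outside $B$, this proves (3.2).

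Moreover $\int h^2=\int g^2+c_*z+O(z^2)$. Theorem 4.1 now gives the upper bound, on choosing $\nu$ close to the infimum.

The criterion $N_n/k\to\infty$ follows from the expansion, since $Z>0$ and $R^0(n,N)$ is nonincreasing in $N$.

*The value of $Z$.* Let $d\in\{1,2,8,24\}$ and $N=\#\nu$. Form the periodic measure above with $b=1$, and denote its weights by $w_x$. The $N$ weights in one period cell sum to $N$, so their squares sum to at least $N$. For $\Phi$ and $\Phi_0$ as in (B), Poisson summation gives
$$\begin{aligned}\sum_{\lambda\in\mathbb Z^d}\hat\Phi(N^{-1/d}\lambda)|\hat\nu(\lambda)|^2&=\frac1N\sum_{x\text{ in a cell}}\ \sum_yw_xw_y\Phi(x-y)\\&\ge\Phi(0)-\Phi_0(0)+\hat\Phi_0(0)=\sum_{\lambda\in\Lambda_d}\hat\Phi(\lambda).\end{aligned}$$
Here we kept only the diagonal terms for $\Phi-\Phi_0$, and only the zero frequency for $\Phi_0$.

Cancel the terms with $\lambda=0$. Since $|\lambda|^{-2m}$ is a positive mixture of Gaussians,
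$$N^{2m/d}e(\nu)\ge\sum_{\lambda\in\Lambda_d\setminus0}|\lambda|^{-2m}.$$
Conversely, lattices containing $\mathbb Z^d$ approximate $\Lambda_d$ up to scale. Equal weights on them approach this value. □

**REMARKS.**

(1) The bound of Kabatiansky and Levenshtein also holds for $\Delta_d^*$ (Cohn and Zhao, 2014). Hence $\rho_d\ge2^{(0.599-o(1))d}$. On an interval one site per retained coefficient suffices, whereas in high dimension exact efficiency requires exponentially many. The exponent in Theorem 2(ii) shows, however, that in the four dimensions it covers a small shortfall costs little.

(2) Normality is used only for the lower bounds. The upper bounds hold for independent centered errors of variance one.

(3) We do not evaluate $\rho_d$ outside the four dimensions named. For $d=3$, Theorem 2(i) gives $\rho_3\le3\sqrt2/\pi$, corresponding to a body-centered cubic design. Nor do we determine the exact asymptotic risk at a given $\rho<\rho_d$, or at a given finite $\rho$ for fixed designs.
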